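\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pdet}{\operatorname{det}'}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\title{Information across the border of a spatial\\ unit root autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the process $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+\varepsilon_{k,\ell}$ with zero boundary values we study the determinant of the covariance matrix of the last row and column of a rectangular sample. In the Gaussian case half of its logarithm is the mutual information between a rectangle and the rest of the field. We find its asymptotics, constant factor included, at every point of the closed tetrahedron of stability. On the faces the information grows linearly in the side length $n$, as in the stable case. The unit root appears in a negative term of order $n^{1/2}$ involving $\zeta(3/2)$, and there is no logarithmic term. On the edges and vertices the information is of order $n\log n$. These are also formulas of Fisher--Hartwig type for two-level Toeplitz determinants.

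\smallskip
\noindent{\bf Key words:} Spatial autoregression, unit roots, generalized variance, mutual information, Toeplitz determinants.
\end{abstract}

\section{Introduction}

Unilateral autoregressions are among the oldest models for data on a planar lattice \citep{whittle}; see \citet{br} for their properties and uses. We consider the first order model
\begin{equation}\label{model}
\begin{cases}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+\varepsilon_{k,\ell},& k,\ell\ge1,\\
X_{k,0}=X_{0,\ell}=0,& k,\ell\ge0,
\end{cases}
\end{equation}
with uncorrelated innovations of mean $0$ and variance $1$. Put $\varphi(x,y):=1-\alpha x-\beta y-\gamma xy$. The domain of stability is the open tetrahedron $\mathcal S$ with vertex set
\[
\mathcal V:=\{(1,1,-1),\ (1,-1,1),\ (-1,1,1),\ (-1,-1,-1)\}.
\]
Let $\mathcal F$ be the union of its open faces, and let $\mathcal E_1$, $\mathcal E_2$, $\mathcal E_3$ be the pairs of open edges on which $|\alpha|=1$, $|\beta|=1$, $|\gamma|=1$, respectively.

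The covariances of the stationary model are described by \citet{tp}, \citet{br} and \citet{shklyar}. Unit roots with $\gamma=0$ were studied by \citet{paul} and \citet{bpz}. For the full model \citet{baran} found the growth of $\Var X_{k,\ell}$, and \citet{bp} proved asymptotic normality of the least squares estimator on the rectangles
\[
R_{n,m}:=\{1,\dots,n\}\times\{1,\dots,m\}.
\]
The last two papers leave out $\mathcal E_3$ and a part of each face.

The martingale of \citet{bp} reveals the field through the successive borders $R_{n,m}\setminus R_{n-1,m-1}$. Everything that the inner rectangle passes on to the rest of the field goes through these $n+m-1$ sites. We ask how much information this is, and whether a unit root changes its order of magnitude. The relevant quantity is the generalized variance
\[
\Delta_{n,m}:=\det\Cov\big(X_{k,\ell}:(k,\ell)\in R_{n,m}\setminus R_{n-1,m-1}\big).
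\]
Indeed, the field outside $R_{n-1,m-1}$ is generated by the border and the innovations outside $R_{n,m}$. Given the field on $R_{n-1,m-1}$, the border is a unit triangular transformation of its own innovations. Hence for Gaussian innovations $\frac12\log\Delta_{n,m}$ is the mutual information between the field on $R_{n-1,m-1}$ and the field on its complement. For an AR(1) time series the corresponding quantity is bounded in the stable case and equals $\frac12\log n$ at a unit root.

The covariance matrix of the field on $R_{n,m}$ has determinant $1$, so Jacobi's identity for complementary minors gives a second description,
\begin{equation}\label{toep}
\Delta_{n,m}=\det T_{n-1,m-1}\big(|\varphi|^2\big).
\end{equation}
Here $T_{n,m}(f)$ is the two-level Toeplitz matrix, indexed by $R_{n,m}$, of the Fourier coefficients of a function $f$ on the torus. Thus $\Delta_{n,m}$ is also the determinant in the exact Gaussian likelihood of the moving average field with polynomial $\varphi$.

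For smooth symbols without zeros, expansions of such determinants are due to \citet{linnik}, \citet{dokt} and \citet{thorsen}, among others. They apply on $\mathcal S$, but not on its boundary. In one dimension zeros are covered by the formula of \citet{fh}; see \citet{widom}. In two dimensions precise results are known for the discrete Laplacian \citep{dd,kenyon}, which has an isolated elliptic zero. The zero of $|\varphi|^2$ is degenerate on $\mathcal F$, and on $\mathcal E_3$ the zeros fill a curve. We know of no earlier asymptotic formula for \eqref{toep} in these cases, apart from the elementary one with $\alpha=\beta=0$.

Let
\[
D:=\big((1-\alpha-\beta-\gamma)(1-\alpha+\beta+\gamma)(1+\alpha-\beta+\gamma)(1+\alpha+\beta-\gamma)\big)^{1/2},
\]
which vanishes on the boundary of $\mathcal S$, and
\begin{gather*}
p:=\tfrac12(1+\alpha^2-\beta^2-\gamma^2+D),\qquad
q:=\tfrac12(1-\alpha^2+\beta^2-\gamma^2+D),\\
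r:=\tfrac12(1-\alpha^2-\beta^2+\gamma^2+D).
\end{gather*}
For $u,v>0$ put
\[
\Lambda(u,v):=\frac{(u\vee v)+3(u\wedge v)}{\sqrt{u\wedge v}},\qquad
\Phi(u,v):=(u+v)\log(u\wedge v)-2(u\wedge v).
\]
The sign $\sim$ means that the ratio of the two sides tends to $1$.

\begin{Thm}\label{main}
Let $n,m\to\infty$ with $m/n$ bounded away from $0$ and $\infty$.

\noindent If $(\alpha,\beta,\gamma)\in\mathcal S$ then
\[
\Delta_{n,m}\sim \frac{D}{p^{n}q^{m}}\prod_{j=1}^\infty\Big(1-(1-D/r)^j\Big)^2 .
\]
If $(\alpha,\beta,\gamma)\in\mathcal F$ then
\[
\Delta_{n,m}\sim \frac{2\pi r}{p^{n}q^{m}}\exp\bigg(-\frac{\zeta(3/2)}{2\sqrt\pi}\,\Lambda\Big(\frac{rn}p,\frac{rm}q\Big)\bigg).
\]
If $(\alpha,\beta,\gamma)\in\mathcal E_3$ then $r=1-\alpha^2$ and, with $W(\theta):=r/|1+\alpha e^{\ii\theta}|^2$,
\[
\Delta_{n,m}\sim 2\pi r^{1-m}\exp\bigg(\frac1{2\pi}\int_{-\pi}^{\pi}\Phi\big(nW(\theta),m\big)\dd\theta\bigg).
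\]
If $(\alpha,\beta,\gamma)\in\mathcal E_1\cup\mathcal E_2\cup\mathcal V$ then
\[
\Delta_{n,m}=\Big(\sum_{i=0}^{n-1}\alpha^{2i}\Big)^{m-1}\Big(\sum_{j=0}^{m-1}\beta^{2j}\Big)^{n-1}.
\]
\end{Thm}

The second and third statements are the main results. The first evaluates the constants in an expansion of known form, and the last is elementary.

On the faces the information is proportional to the length of the border, although the variances are unbounded. In contrast to time series and to the Laplacian, $\log\Delta_{n,m}$ contains no multiple of $\log n$. For example, if $\alpha=\beta=1/2$ and $\gamma=0$ then
\[
\Delta_{n,n}\sim\frac\pi2\,4^n\exp\Big(-\zeta(3/2)\sqrt{2n/\pi}\Big).
\]
The leading term of $\log\Delta_{n,m}$ is $m\log n$ on $\mathcal E_1$, $n\log m$ on $\mathcal E_2$, and $(n+m)\log n$ both on $\mathcal E_3$ and at the vertices. A similar logarithmic excess is known for the entanglement entropy of free fermions \citep{wolf,gk}.

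The closest earlier result comes from statistical mechanics. Take parameters in $\mathcal F$, keep only the last row, and let $m\to\infty$ with $n$ fixed. By \eqref{row} and \eqref{km} below, the determinant of this row is a multiple of a Hankel determinant with weight $e^{-u}-e^{-(1+p/r)u}$. \citet{bl} analysed that determinant for the six-vertex model. They found an exponent involving $\zeta(3/2)\sqrt n$ and a factor $n^{1/4}$, leaving a constant factor undetermined. We do not use their result.

Multiplying $X_{k,\ell}$ by $(-1)^k$, $(-1)^\ell$ or $(-1)^{k+\ell}$ changes the signs of two parameters and leaves both sides of each statement unchanged. So instead of $\mathcal F$ and $\mathcal E_3$ it is enough to consider
\[
\mathcal F_0:=\{\alpha+\beta+\gamma=1,\ \alpha,\beta,\gamma<1\},\qquad
\mathcal E_0:=\{(\alpha,-\alpha,1):|\alpha|<1\}.
\]
The theorem will follow from four propositions. In the first one $\Delta^*_{n,m}$ is the analogue of $\Delta_{n,m}$ for the stationary solution.

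\begin{Pro}\label{Pstable}
If $(\alpha,\beta,\gamma)\in\mathcal S$ then $\Delta^*_{n,m}=D^{-1}p^{1-n}q^{1-m}$ and
\[
\frac{\Delta_{n,m}}{\Delta^*_{n,m}}\to\frac{D^2}{pq}\prod_{j=1}^\infty\Big(1-(1-D/r)^j\Big)^2 .
\]
\end{Pro}

On $\mathcal F_0$ put $a:=1-\alpha$, $b:=1-\beta$, $c:=1-\gamma$. These numbers are positive, $a+b+c=2$, and
\[
p=\alpha+\beta\gamma=bc,\qquad q=\beta+\alpha\gamma=ac,\qquad r=\gamma+\alpha\beta=ab.
\]
Let $s:=an$, $t:=bm$ and $N:=n+m$. Exchanging the axes if necessary, we assume $s\ge t$.

Give the site $(k,\ell)$ the coordinate $ak+b(m-\ell)$. The sites of the lattice path $(0,m)\to(n,m)\to(n,0)$ have coordinates $0=\xi_0<\dots<\xi_N=s+t$. The step $h_i:=\xi_i-\xi_{i-1}$ equals $a$ for $i\le n$ and $b$ for $i>n$. Denote the values of the field along this path by $X_{(0)},\dots,X_{(N)}$, and let $V$ be the covariance matrix of
\begin{equation}\label{Y}
Y_i:=\sqrt{abc/h_i}\,\big(X_{(i)}-X_{(i-1)}\big),\qquad 1\le i\le N.
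\end{equation}
We compare $V$ with a function of a tridiagonal matrix. Put
\[
\tau_i:=\xi_i\wedge t\wedge(s+t-\xi_i),\qquad \omega_i:=c\tau_i/h_{i+1}\quad(0\le i<N),\qquad\omega_N:=0,
\]
and define the symmetric matrix $\cL$ by
\[
\mathbf v^\top\cL\mathbf v=\sum_{i=1}^{N-1}\omega_i(f_{i+1}-f_i)^2,\qquad\text{where } f_i:=\mathbf v_i/\sqrt{h_i}.
\]
Both $V$ and $\cL$ annihilate $z:=(\sqrt{h_1},\dots,\sqrt{h_N})^\top$. We write $\pdet$ for the determinant of the restriction to $z^\perp$.

\begin{Pro}\label{Pcomp}
If $(\alpha,\beta,\gamma)\in\mathcal F_0$ then $\pdet V\sim\pdet(I-e^{-\cL})$.
\end{Pro}

\begin{Pro}\label{Pref}
If $(\alpha,\beta,\gamma)\in\mathcal F_0$ then, with $\Lambda_n:=(s+3t)/\sqrt{ct}$,
\[
\pdet(I-e^{-\cL})\sim\frac{2\pi(s+t)}c\exp\Big(-\frac{\zeta(3/2)}{2\sqrt\pi}\Lambda_n\Big).
\]
\end{Pro}

On $\mathcal E_0$ let $A(y):=(\alpha+y)/(1+\alpha y)$, and let $\pi_d$ be the square of the coefficient of $y^d$ in $A(y)^n$. Since $|A|=1$ on the unit circle, $(\pi_d)_{d\ge0}$ is a probability distribution.

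\begin{Pro}\label{Pedge}
If $(\alpha,\beta,\gamma)\in\mathcal E_0$ then
\[
\log\big(r^{m-1}\Delta_{n,m}\big)=\sum_{d\ge1}\pi_d\,\Phi(d,m)+\log(2\pi)+o(1).
\]
\end{Pro}

\section{Covariance structure}

Below, $K$ denotes constants that depend only on the parameters and on the bounds for $m/n$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, uniformly in the indices involved. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\phi_v$ for the centred normal density of variance $v$, and $\mathsf H^2$ for the Hardy space of the disc.

Let $(\alpha,\beta,\gamma)\in\mathcal S\cup\mathcal F_0$ and $B(x):=(\beta+\gamma x)/(1-\alpha x)$. For $j=0,1,2$ let $G_j(k,\ell)$ be the coefficient of $x^k$ in $B(x)^\ell(1-\alpha x)^{-j}$. Then $G:=G_1$ is the array of Taylor coefficients of $1/\varphi$, and
\[
X_{k,\ell}=\sum_{(i,j)\in R_{k,\ell}}G(k-i,\ell-j)\varepsilon_{i,j}.
\]
Summing a geometric series, we get for small $x,y$
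\begin{equation}\label{GG}
\sum_{k,k',\ell\ge0}G(k,\ell)G(k',\ell)x^ky^{k'}=\frac1{H(x,y)},
\end{equation}
where $H(x,y):=(1-\alpha x)(1-\alpha y)-(\beta+\gamma x)(\beta+\gamma y)$.

We have $D^2=(1+\alpha^2-\beta^2-\gamma^2)^2-4(\alpha+\beta\gamma)^2$, so $p(p-D)=(\alpha+\beta\gamma)^2$. The same holds for $q$ and $r$ with the parameters permuted, and $p,q,r$ are positive. Thus $\varrho:=(\alpha+\beta\gamma)/p$ satisfies $1-\varrho^2=D/p$, and comparison of coefficients gives
\begin{equation}\label{H}
H(x,y)=p(1-\varrho x)(1-\varrho y)+(r-D)(1-xy).
\end{equation}
In particular,
\begin{equation}\label{modB}
|1-\alpha x|^2\big(1-|B(x)|^2\big)=p|1-\varrho x|^2\qquad\text{for }|x|=1 .
\end{equation}
On $\mathcal F_0$ we have $\varrho=1$.

The next lemma replaces the binomial local limit theorem of \citet{baran}. It does not need $G\ge0$, so it holds on the whole face.

\begin{Lem}\label{llt}
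Let $(\alpha,\beta,\gamma)\in\mathcal F_0$. There is $\eta_0>0$ such that, uniformly in $k\in\mathbb Z$, $j\in\{0,1,2\}$ and $0\le\eta\le\eta_0$,
\begin{align}
G_j(k,\ell)&=a^{1-j}\phi_{bc\ell}(ak-b\ell)+O(1/\ell),&&\ell\ge1,\label{llt1}\\
|G_j(k,\ell)|&\le K\exp\big(-\eta|ak-b\ell|+K\eta^2\ell\big),&&\ell\ge0.\label{llt2}
\end{align}
\end{Lem}

\begin{proof}
The function $B$ is analytic near the closed unit disc, $B(1)=1$ and $B'(1)=b/a$. By \eqref{modB}, $|B(e^{\ii\theta})|\le e^{-\theta^2/K}$ for $|\theta|\le\pi$, and
\[
\log B(e^u)=\frac ba u+\frac{bc}{2a^2}u^2+O(u^3)\qquad\text{as }u\to0 .
\]
Hence $B(e^{\ii\theta})^\ell(1-\alpha e^{\ii\theta})^{-j}$ differs from $a^{-j}\exp(\ii b\ell\theta/a-bc\ell\theta^2/(2a^2))$ by at most $K(|\theta|+\ell|\theta|^3)e^{-\ell\theta^2/K}$. Fourier inversion gives \eqref{llt1}.

For small $\eta$ we also have $|B(e^{\pm a\eta+\ii\theta})|\le\exp(\pm b\eta+K\eta^2)$. This follows from the expansion when $\theta$ is small, and from continuity otherwise. Cauchy's estimate on the circles $|x|=e^{\pm a\eta}$ gives \eqref{llt2}.
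\end{proof}

Put $w:=n^{51/100}$, and define $\Pi_\lambda(i,j)$, $i,j\ge1$, by
\[
\sum_{i,j\ge1}\Pi_\lambda(i,j)x^{i-1}y^{j-1}=\frac1{1-xy+\lambda(1-x)(1-y)} .
\]

\begin{Lem}\label{entries}
Let $(\alpha,\beta,\gamma)\in\mathcal F_0$ and $Q:=I-V$. If $|\xi_i-\xi_j|>w/2$ then $Q_{ij}$ is negligible. For the remaining pairs $i,j$ the following hold.
\begin{enumerate}
\item[(a)] If $\xi_i<t-w$ then $Q_{ij}-\Pi_{c/a}(i,j)$ is negligible. If $\xi_i>s+w$ then $Q_{ij}-\Pi_{c/b}(N+1-i,N+1-j)$ is negligible.
\item[(b)] If $t+w\le\xi_i\le s-w$ then
\[
Q_{ij}=\frac1{2\pi}\int_{-\pi}^\pi\exp\Big(\ii(i-j)\theta-\frac{ct}{a^2}|1-e^{\ii\theta}|^2\Big)\dd\theta+O(n^{-3/2}).
\]
\item[(c)] If $t-w\le\xi_i\le s+w$ then $Q_{ij}=\sqrt{h_ih_j}\,\phi_{2ct}(\xi_i-\xi_j)+O(n^{-15/28})$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $u_{k,\ell}:=\sqrt{bc}\,(X_{k,\ell}-X_{k-1,\ell})$ and $v_{k,\ell}:=\sqrt{ac}\,(X_{k,\ell-1}-X_{k,\ell})$. The model equation gives
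\begin{equation}\label{net}
\begin{bmatrix}u_{k,\ell}\\v_{k,\ell}\end{bmatrix}
=\mathsf R\begin{bmatrix}u_{k,\ell-1}\\v_{k-1,\ell}\end{bmatrix}+\varepsilon_{k,\ell}\,\mathsf e,
\qquad
\mathsf R:=\begin{bmatrix}\beta&\sqrt{ab}\\\sqrt{ab}&\alpha\end{bmatrix},\quad
\mathsf e:=\begin{bmatrix}\sqrt{bc}\\-\sqrt{ac}\end{bmatrix}.
\end{equation}
For $\alpha,\beta>0$ this recursion underlies the random walk representation of \citet{bg}. Since $\mathsf R=I-\mathsf e\mathsf e^\top/c$ and $a+b+c=2$, we have $\mathsf R\mathsf R^\top+\mathsf e\mathsf e^\top=I$.

Regard \eqref{net} as a system with inputs $(v_{0,m},\dots,v_{0,1},u_{1,0},\dots,u_{n,0})$ and outputs $(u_{1,m},\dots,u_{n,m},v_{n,m},\dots,v_{n,1})$. Let $U$ be the matrix that takes inputs to outputs when the innovations vanish. With zero inputs the output is $Y$. Now feed in uncorrelated inputs of variance $1$ that are uncorrelated with the innovations. Each application of \eqref{net} replaces two of the $N$ current variables and preserves their identity covariance matrix. Therefore $I=UU^\top+V$, that is, $Q=UU^\top$.

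Solving \eqref{net} row by row with generating functions gives the entries of $U$:
\[
\begin{array}{c|cc}
&\text{from }u_{k',0}&\text{from }v_{0,\ell'}\\\hline
\text{to }u_{k,m}&G_0(k-k',m)&\sqrt{ab}\,G_1(k-1,m-\ell')\\
\text{to }v_{n,\ell}&\sqrt{ab}\,G_1(n-k',\ell-1)&ab\,G_2(n-1,\ell-\ell'-1)
\end{array}
\]
The last entry is to be read as $\alpha^n$ if $\ell=\ell'$ and as $0$ if $\ell<\ell'$.

Let $\xi'_j$ and $h'_j$ be the coordinates and steps of the path $(0,m)\to(0,0)\to(n,0)$, which carries the inputs. In all four cases the arguments $(k^*,\ell^*)$ in the formula for $U_{ij}$ satisfy $ak^*-b\ell^*=\xi_i-\xi'_j+O(1)$. So \eqref{llt2} with $\eta=n^{-1/2}$ yields
\begin{equation}\label{Utail}
|U_{ij}|\le K\exp\big(-|\xi_i-\xi_j'|/\sqrt n\big),
\end{equation}
which proves the first assertion.

(a) If $\xi_i<t-w$, the inputs $u_{k',0}$ contribute negligibly to $Q_{ij}$, because their coordinates exceed $t$. The other inputs contribute $ab\sum_{\ell<m}G(i-1,\ell)G(j-1,\ell)$. By \eqref{llt2} the sum may be extended to all $\ell\ge0$ with negligible error. By \eqref{GG} and \eqref{H} the result is $\Pi_{p/r}(i,j)$, and $p/r=c/a$. The second statement is obtained in the same way with the axes exchanged.

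(b) Here only the inputs $u_{k',0}$ matter, and the sum over $k'$ may be extended to $\mathbb Z$. So $Q_{ij}$ is, up to a negligible error, the Fourier coefficient of $|B|^{2m}$ of order $i-j$. By \eqref{modB},
\[
\Big||B(e^{\ii\theta})|^{2m}-\exp\big(-cta^{-2}|1-e^{\ii\theta}|^2\big)\Big|\le Km\theta^4e^{-m\theta^2/K},
\]
and the integral of the right side is $O(n^{-3/2})$.

(c) Let $\xi_i\in[t-2w,s+2w]$ and $|\xi_i-\xi'_k|\le w$. In each of the four cases the formula for $U_{ik}$ then has $b\ell^*=t+O(w)$. By \eqref{llt1},
\[
U_{ik}=\sqrt{h_ih'_k}\,\phi_{ct}(\xi_i-\xi'_k)+O(wn^{-3/2}).
\]
Together with \eqref{Utail} this shows that $\sum_kU_{ik}U_{jk}$ is a Riemann sum for $\sqrt{h_ih_j}\,(\phi_{ct}*\phi_{ct})(\xi_i-\xi_j)$, with total error $O(w^2n^{-2})$. This is smaller than required.
\end{proof}

We turn to $\mathcal E_0$. Write $A(e^{\ii\theta})=e^{\ii\Theta(\theta)}$, so that
\begin{equation}\label{phase}
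\Theta'(\theta)=W(\theta)=\sum_{d\in\mathbb Z}(-\alpha)^{|d|}e^{\ii d\theta},\qquad
\sum_dd\pi_d=\frac n{2\pi}\int_{-\pi}^\pi W(\theta)\dd\theta=n .
\end{equation}
Let $g(j):=(j\vee0)\wedge m$. On $L^2$ of the unit circle define operators by $M_0y^j:=g(j)y^j$ and $M_1:=A^nM_0A^{-n}$.

\begin{Lem}\label{edge}
Let $(\alpha,\beta,\gamma)\in\mathcal E_0$. The operators $M_0$ and $M_1$ leave the $(n+m-1)$-dimensional space $\mathcal K:=y\mathsf H^2\ominus y^mA^n\mathsf H^2$ invariant and agree on $\mathcal K^\perp$. The restriction $C$ of $M_0-M_1$ to $\mathcal K$ satisfies $0\le C\le mI$, and
\[
\det C=r^{m-1}\Delta_{n,m},\qquad \big\|[M_0,M_1]\big\|_2^2=O(n^3).
\]
\end{Lem}

\begin{proof}
The operator $M_0$ is the sum of the projections onto $y^\ell\mathsf H^2$, $1\le\ell\le m$, and $M_1$ is the sum of those onto $y^\ell A^n\mathsf H^2$. All these spaces lie between $y^mA^n\mathsf H^2$ and $y\mathsf H^2$. This proves the first assertion and the bounds on $C$.

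The functions $\psi_j:=\sqrt r\,A^j/(1+\alpha y)$, $0\le j<n$, form an orthonormal basis of $\mathsf H^2\ominus A^n\mathsf H^2$. Set the innovations with $\ell>m$ equal to zero, which does not affect $\Delta_{n,m}$. Solving \eqref{model} column by column gives
\[
Z(y):=\sqrt r\sum_{\ell\ge1}X_{n,\ell}\,y^\ell=\sum_{(k,\ell)\in R_{n,m}}\varepsilon_{k,\ell}\,y^\ell\psi_{n-k}(y).
\]
Thus $Z$ is a random element of $\mathcal K$ with covariance operator $C$.

The rows $\ell\ge m$ of the field do not change if we use the innovations $X_{k,m}-\alpha X_{k-1,m}$ in row $m$ and zero elsewhere. Consequently
\[
Z(y)=\sum_{\ell=1}^{m-1}\sqrt r\,X_{n,\ell}\,y^\ell+\sum_{k=1}^n(X_{k,m}-\alpha X_{k-1,m})\,y^m\psi_{n-k}(y).
\]
This is an expansion in an orthonormal basis of $\mathcal K$. Its coefficients are a linear transformation of the border with determinant $\pm r^{(m-1)/2}$, which gives the formula for $\det C$.

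Let $\partial:=-\ii\,\mathrm d/\mathrm d\theta$, so $\partial y^j=jy^j$. Since $g$ is $1$-Lipschitz, comparison of matrix entries gives $\|[M_0,M_1]\|_2\le\|[\partial,M_1]\|_2$. On smooth functions $A^{-n}\partial A^n=\partial+nW$, hence $A^{-n}[\partial,M_1]A^n=n[W,M_0]$. Finally, by \eqref{phase},
\[
\|[W,M_0]\|_2^2=\sum_d\alpha^{2|d|}\sum_j\big(g(j+d)-g(j)\big)^2\le m\sum_dd^2\alpha^{2|d|}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{Pstable}}

Extend the innovations to $\mathbb Z^2$ and let $X^*$ be the stationary solution. By Parseval's identity, \eqref{modB} and Poisson's formula, for $i,j\ge0$ and with $x=e^{\ii\theta}$,
\[
\Cov(X^*_{k,\ell},X^*_{k+i,\ell-j})=\frac1{2\pi}\int_{-\pi}^\pi\frac{x^iB(x)^j}{p|1-\varrho x|^2}\dd\theta=\frac{\varrho^iB(\varrho)^j}D .
\]
This is the known product formula \citep{tp,br}. Exchanging the axes shows that $1-B(\varrho)^2=D/q$. So the covariance matrix $\Sigma^*$ of $X^*$ along the border is that of a Gaussian Markov chain with variance $1/D$. Its innovation variance is $1/p$ for a horizontal step and $1/q$ for a vertical one. This gives $\Delta^*_{n,m}$ and shows that $(\Sigma^*)^{-1}$ is tridiagonal with bounded entries.

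Write $X^*=X+X^\circ$, where $X^\circ$ collects the innovations outside $\mathbb N^2$, and let $\Sigma^\circ$ be its covariance matrix along the border. Then
\[
\Delta_{n,m}/\Delta^*_{n,m}=\det\big(I-(\Sigma^*)^{-1}\Sigma^\circ\big).
\]
By stability $|G(k,\ell)|\le K\lambda^{k+\ell}$ for some $\lambda<1$. Hence $\Var X^\circ_{k,\ell}\le K\lambda^{2(k\wedge\ell)}$, and $\Cov(X^\circ_{k,m},X^\circ_{n,\ell})\to0$ for fixed $k,\ell$. Index the last row by $k$ and the last column by $\ell$. The entries of $(\Sigma^*)^{-1}\Sigma^\circ$ then converge and are dominated by a summable array. So this matrix converges in trace norm to a direct sum of two operators, and $\Delta_{n,m}/\Delta^*_{n,m}\to d_1d_2$, the product of the corresponding Fredholm determinants.

The same argument applied to the row alone shows that $d_1$ is the limit of $Dp^{n-1}\det(\Gamma_{kk'})_{k,k'\le n}$, where $\Gamma_{kk'}:=\lim_{m\to\infty}\Cov(X_{k,m},X_{k',m})$. By \eqref{GG} and \eqref{H},
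\begin{equation}\label{row}
p(1-\varrho x)(1-\varrho y)\sum_{k,k'\ge1}\Gamma_{kk'}x^{k-1}y^{k'-1}
=\frac1{1-xy}-\frac{r-D}{H(x,y)} .
\end{equation}
The functions $e_j(x):=\sqrt{1-\varrho^2}\,(x-\varrho)^{j-1}/(1-\varrho x)^j$, $j\ge1$, form an orthonormal basis of $\mathsf H^2$. Insert
\[
(1-\varrho^2)(1-xy)=(1-\varrho x)(1-\varrho y)-(x-\varrho)(y-\varrho)
\]
into \eqref{H} and expand. This gives
\[
\frac{r-D}{H(x,y)}=\sum_{j\ge1}(1-D/r)^je_j(x)e_j(y).
\]
Multiplication by $1-\varrho x$ is unit triangular, so
\[
p^n\det(\Gamma_{kk'})_{k,k'\le n}\to\prod_{j\ge1}\big(1-(1-D/r)^j\big).
\]
Thus $d_1$ is $D/p$ times this product. By symmetry $d_2$ is $D/q$ times the same product.\qed

\section{Proof of Proposition \ref{Pcomp}}

Let $\mathcal B:=\{i:\tau_i\ge t/2\}$. Within distance $O(\sqrt n)$ of $\mathcal B$ we have $\omega_k\ge n/K$. Compare $f_i$ with its average over about $\sqrt{n\sigma}$ neighbouring indices and use the Cauchy--Schwarz inequality. For $i\in\mathcal B$ and $0<\sigma\le1$ this gives
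\[
\mathbf v_i^2\le K(n\sigma)^{-1/2}\big(\|\mathbf v\|^2+\sigma\,\mathbf v^\top\cL\mathbf v\big);
\]
the inequality is trivial if $n\sigma<1$. Consequently, for $i\in\mathcal B$,
\begin{equation}\label{sob}
\big((I+\cL)^{-1}\big)_{ii}\le Kn^{-1/2},\qquad
\big|(e^{-\sigma\cL}\mathbf v)_i\big|\le K(n\sigma)^{-1/4}\|\mathbf v\| .
\end{equation}

\begin{Lem}\label{heat}
All assertions of Lemma \ref{entries} hold with $e^{-\cL}$ in place of $Q$.
\end{Lem}

\begin{proof}
The numbers $\sqrt{h_j/h_i}\,(e^{-\cL})_{ij}$ are the transition probabilities at time $1$ of the chain that jumps from $i$ to $i+1$ at rate $\omega_i/h_i$ and to $i-1$ at rate $\omega_{i-1}/h_i$. Its position $\xi$ has bounded jumps, jump rate $O(n)$, and drift $c(\tau_i-\tau_{i-1})/h_i=O(1)$. So $\exp(\pm\xi/\sqrt n-K\sigma)$ are supermartingales in the time $\sigma$, and the probability of moving farther than $w/2$ before time $1$ is negligible. This proves the first assertion. It also allows us to change the rates beyond that distance from the starting point.

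In (b) we may therefore use the symmetric random walk with rates $ct/a^2$, whose transition probability is the stated integral. In (a), counting the states from the appropriate end, we may use the chain on $\mathbb N$ with rates $\lambda i$ and $\lambda(i-1)$, where $\lambda=c/a$ or $c/b$. By \citet{km} its transition probabilities are
\begin{equation}\label{km}
\int_0^\infty L_{i-1}(u)L_{j-1}(u)e^{-(1+\lambda)u}\dd u=\Pi_\lambda(i,j).
\end{equation}
Here $L_k$ are the Laguerre polynomials, and the equality follows from $\sum_kL_k(u)x^k=(1-x)^{-1}e^{-ux/(1-x)}$.

To prove (c), put $\sigma_0:=n^{-1/7}$. For $\sigma_0\le\sigma\le2$ let
\[
F_\sigma(\xi):=\phi_{2ct\sigma}(\xi-\xi_j),\qquad \mathbf v(\sigma)_k:=\sqrt{h_k}\,F_\sigma(\xi_k),\qquad \mathbf r:=\frac{\mathrm d\mathbf v}{\mathrm d\sigma}+\cL\mathbf v .
\]
The coordinate $\mathbf r_k$ is negligible if $|\xi_k-\xi_j|>w$. Otherwise $\tau_k=t+O(w)$, and
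\[
\frac{\mathbf r_k}{\sqrt{h_k}}=ctF_\sigma''(\xi_k)-\frac c{h_k}\Big(\tau_k\frac{F_\sigma(\xi_{k+1})-F_\sigma(\xi_k)}{h_{k+1}}-\tau_{k-1}\frac{F_\sigma(\xi_k)-F_\sigma(\xi_{k-1})}{h_k}\Big).
\]
We have $\sup|F_\sigma^{(l)}|\le K(n\sigma_0)^{-(l+1)/2}$ for $l\le3$. If $k\ne n$ then $h_k=h_{k+1}$, and Taylor's formula gives
\[
|\mathbf r_k|\le K\sup\big(|F_\sigma'|+w|F_\sig'' |+n|F_\sigma'''|\big)=O(n^{-5/7}).
\]
For $k=n$ it gives $|\mathbf r_n|\le K\sup(|F_\sigma'|+n|F_\sigma''|)=O(n^{-2/7})$. Hence $\|\mathbf r\|=O(n^{-2/7})$. By Duhamel's formula and \eqref{sob},
\begin{equation}\label{duh}
\big(e^{-\cL}\mathbf v(\sigma_0)\big)_i=\mathbf v(1+\sigma_0)_i+O(n^{-15/28})=\sqrt{h_i}\,\phi_{2ct}(\xi_i-\xi_j)+O(n^{-15/28}).
\end{equation}

Put $f_k:=(e^{-\cL})_{ik}/\sqrt{h_k}$. The functions $e^{-x}$ and $xe^{-2x}$ are at most $1/(1+x)$ for $x\ge0$. So \eqref{sob} gives $f_j=O(n^{-1/2})$ and
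\[
\sum_k\omega_k(f_{k+1}-f_k)^2=(\cL e^{-2\cL})_{ii}=O(n^{-1/2}).
\]
Thus $|f_k-f_j|\le Kn^{-3/4}|k-j|^{1/2}$ for $k\in\mathcal B$. The left side of \eqref{duh} is $\sum_kf_kh_kF_{\sigma_0}(\xi_k)$. The weights $h_kF_{\sigma_0}(\xi_k)$ have sum $1+O((n\sigma_0)^{-1/2})$ and are negligible outside $\mathcal B$. So this side equals $f_j+O(n^{-3/4}(n\sigma_0)^{1/4})=f_j+O(n^{-15/28})$, which proves (c).
\end{proof}

Let $E:=Q-e^{-\cL}$. By Lemmas \ref{entries} and \ref{heat}, $E_{ij}$ is negligible unless $i,j\in\mathcal B$ and $|i-j|\le Kw$. Of the remaining entries, $O(w^2)$ are $O(n^{-15/28})$, with $O(w)$ of these on the diagonal, and all others are $O(n^{-3/2})$. Since $3/100<1/28$, it follows that
\begin{equation}\label{small}
\frac wn\sum_{i,j}|E_{ij}|\to0,\qquad \max_i\sum_j|E_{ij}|\to0,\qquad \tr E\to0,\qquad\|E\|_2\to0 .
\end{equation}

All inverses below are taken on $z^\perp$. Let $\mathbf d_{ij}:=\mathbf e_i/\sqrt{h_i}-\mathbf e_j/\sqrt{h_j}$, where $\mathbf e_i$ are the coordinate vectors. As $E$ is symmetric and $Ez=0$,
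\[
E=-\sum_{i<j}E_{ij}\sqrt{h_ih_j}\,\mathbf d_{ij}\mathbf d_{ij}^\top,\qquad
E\mathbf e_i=\sum_jE_{ij}\sqrt{h_j}\,\mathbf d_{ji}.
\]
For $i<j$ the series law for resistances gives $\mathbf d_{ij}^\top\cL^{-1}\mathbf d_{ij}=\sum_{i\le k<j}\omega_k^{-1}$. This is always $O(n)$, and it is $O(w/n)$ if $i,j\in\mathcal B$ and $|i-j|\le Kw$. So by \eqref{small}, with $\|\cdot\|_1$ the trace norm,
\begin{equation}\label{small2}
\begin{aligned}
\|\cL^{-1/2}E\cL^{-1/2}\|_1&\le\frac{Kw}n\sum_{i,j}|E_{ij}|+o(1)\to0,\\
\|\cL^{-1/2}E\|_2^2&\le\frac{Kw}n\sum_i\Big(\sum_j|E_{ij}|\Big)^2+o(1)\to0 .
\end{aligned}
\end{equation}

We have $\pdet V/\pdet(I-e^{-\cL})=\pdet(I-\widetilde E)$, where
\[
\widetilde E:=(I-e^{-\cL})^{-1/2}E(I-e^{-\cL})^{-1/2}.
\]
Write $(1-e^{-x})^{-1}=1+x^{-1}-\vartheta(x)$. Then $0\le\vartheta(x)\le2/(1+x)$. Computing in an eigenbasis of $\cL$, we find
\[
\|\widetilde E\|_2^2\le\|E\|_2^2+2\|\cL^{-1/2}E\|_2^2+\|\cL^{-1/2}E\cL^{-1/2}\|_2^2\to0 .
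\]
By \eqref{sob}, $\vartheta(\cL)_{ij}=O(n^{-1/2})$ for $i,j\in\mathcal B$. Hence \eqref{small} and \eqref{small2} also give
\[
\tr\widetilde E=\tr E+\tr\big(\cL^{-1/2}E\cL^{-1/2}\big)-\sum_{i,j}E_{ij}\vartheta(\cL)_{ij}\to0 .
\]
Therefore $\log\pdet(I-\widetilde E)=-\tr\widetilde E+O(\|\widetilde E\|_2^2)\to0$.\qed

\section{Proof of Proposition \ref{Pref}}

We first find the characteristic polynomial of $\cL$ and then bound the fluctuations of its eigenvalues.

\begin{Lem}\label{char}
For every fixed $\mu>0$,
\[
\frac{\det(\cL+\mu I)}{\pdet\cL}\sim\frac c{2\pi(s+t)}\exp\Big(\Lambda_n\sqrt\mu-\frac{(a+b)\mu}{2c}\Big).
\]
\end{Lem}

\begin{proof}
Consider the equations
\[
\omega_i(f_{i+1}-f_i)-\omega_{i-1}(f_i-f_{i-1})=\mu h_if_i .
\]
Let $f$ solve them for $i<N$ with $f_1=1$, and let $\tilde f$ solve them for $i>1$ with $\tilde f_N=1$. Put
\[
F_i:=\omega_i(f_{i+1}-f_i)=\mu\sum_{k\le i}h_kf_k,\qquad
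\widetilde F_i:=\omega_i(\tilde f_i-\tilde f_{i+1})=\mu\sum_{k>i}h_k\tilde f_k .
\]
The Wronskian $\mathcal W:=F_n\tilde f_n+f_n\widetilde F_n$ is a polynomial of degree $N$ in $\mu$. It vanishes when $-\mu$ is one of the $N$ simple eigenvalues of $\cL$, and its derivative at $0$ is $s+t$. So the ratio in the lemma equals $\mathcal W/(s+t)$.

Let $n_0:=\lfloor t/a\rfloor\wedge(n-1)$, so that $an_0=t+O(1)$. We have $\omega_i=ci$ for $i\le n_0$, $\omega_i=ct/a$ for $n_0<i<n$, and $\omega_{N-i}=ci$ for $i\le m$. The Laguerre recurrence and the identity $L_k^{(1)}=L_0+\dots+L_k$ give
\begin{align*}
f_{n_0+1}&=L_{n_0}(-a\mu/c),& F_{n_0+1}&=a\mu L^{(1)}_{n_0}(-a\mu/c),\\
\tilde f_n&=L_m(-b\mu/c),&\widetilde F_n&=b\mu L^{(1)}_{m-1}(-b\mu/c).
\end{align*}
Perron's formula \citep[Theorem 8.22.3]{szego} states that for fixed $x>0$ and $j\in\{0,1\}$,
\[
L^{(j)}_k(-x)\sim\frac{e^{-x/2}}{2\sqrt\pi}\Big(\frac kx\Big)^{j/2}(kx)^{-1/4}e^{2\sqrt{kx}}\qquad\text{as }k\to\infty.
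\]
Hence both $F_{n_0+1}/f_{n_0+1}$ and $\widetilde F_n/\tilde f_n$ are asymptotic to $\sqrt{ct\mu}$, and
\[
f_{n_0+1}\tilde f_n\sim\frac1{4\pi}\sqrt{\frac c{t\mu}}\,\exp\Big(4\sqrt{t\mu/c}-\frac{(a+b)\mu}{2c}\Big).
\]

For $n_0<i<n$ the vector $(f_i,F_i/\sqrt{ct\mu})^\top$ is advanced by the matrix
\[
\begin{bmatrix}1&\eta\\\eta&1+\eta^2\end{bmatrix},\qquad\eta:=a\sqrt{\mu/(ct)}.
\]
Its eigenvalues are $\exp(\pm\eta+O(\eta^3))$, with eigenvectors $(1,\pm1)^\top+O(\eta)$. As $n\eta^3\to0$, we obtain
\[
f_n\sim f_{n_0+1}\exp\big((s-t)\sqrt{\mu/(ct)}\big),\qquad F_n\sim\sqrt{ct\mu}\,f_n .
\]
Thus $\mathcal W\sim2\sqrt{ct\mu}\,f_n\tilde f_n$, which is the claim.
\end{proof}

\begin{Lem}\label{count}
Let $\mathcal N(x)$ be the number of eigenvalues of $\cL$ in $[0,x]$, and put $\mathcal R_n(x):=\mathcal N(x)-\Lambda_n\sqrt x/\pi$. Then $|\mathcal R_n(x)|\le K(1+x)^{3/2}$ for all $x\ge0$.
\end{Lem}

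\begin{proof}
The bound is trivial when $x$ exceeds a fixed positive multiple of $n$, so we may assume that $x/n$ is small.

Up to a perturbation of bounded rank, $\cL$ is a direct sum of three matrices. Their eigenvalues are $c/a$ times the zeros of $L_{n_0}$, $c/b$ times the zeros of $L_m$, and
\[
\frac{4ct}{a^2}\sin^2\frac{j\pi}{2(n-n_0+1)},\qquad 1\le j\le n-n_0 .
\]
The last family has $\pi^{-1}(s-t)\sqrt{x/(ct)}+O(1+x^{3/2})$ members in $[0,x]$.

The function $f(u)=e^{-u^2/2}u^{1/2}L_k(u^2)$ satisfies
\[
f''+\big(4k+2-u^2+1/(4u^2)\big)f=0,
\]
see \citet[(5.1.2)]{szego}. On $(0,\sqrt y)$, $y\le k$, compare it by Sturm's theorem with $u^{1/2}J_0(\kappa u)$ for $\kappa^2=4k+2$ and for $\kappa^2=4k+2-y$. The Bessel function $J_0$ has $R/\pi+O(1)$ zeros in $(0,R)$. Hence $L_k$ has $2\sqrt{ky}/\pi+O(1+y^{3/2})$ zeros in $[0,y]$. So each of the first two families has $2\pi^{-1}\sqrt{tx/c}+O(1+x^{3/2})$ members in $[0,x]$. Adding the three counts proves the lemma.
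\end{proof}

If $f$ is a $C^1$ function on $[0,\infty)$ with $f(\infty)=0$ and $f'(x)=O(x^{-3})$, integration by parts gives
\begin{equation}\label{parts}
\tr f(\cL)-\frac{\Lambda_n}\pi\int_0^\infty f(u^2)\dd u=-\int_0^\infty f'(x)\mathcal R_n(x)\dd x .
\end{equation}
We claim that this tends to $0$ for each such $f$.

First let $f'(x)=\big((x+1)(x+2)(x+\mu)\big)^{-1}$ with $\mu>2$. Then $f(x)=\sum_k\kappa_k\log(x+\mu_k)$, where $\mu_k$ runs over $1,2,\mu$ and $\sum\kappa_k=\sum\kappa_k\mu_k=0$. Since
\begin{equation}\label{int}
\int_0^\infty\log(1+\mu/u^2)\dd u=\pi\sqrt\mu,
\end{equation}
the claim for this $f$ follows from Lemma \ref{char}. By the uniqueness theorem for the Stieltjes transform, these derivatives span a dense subspace of $L^1\big((0,\infty),(1+x)^{3/2}\mathrm dx\big)$. By Lemma \ref{count} the functionals on the right side of \eqref{parts} are uniformly bounded on that space. This proves the claim.

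Apply it to
\[
f(x):=\log\frac{1-e^{-x}}x+2\log(x+1)-\log(x+2).
\]
The first summand vanishes at $x=0$, so Lemma \ref{char} gives
\[
\tr f(\cL)=\log\pdet(I-e^{-\cL})+\log\frac c{2\pi(s+t)}+(2-\sqrt2)\Lambda_n+o(1).
\]
On the other hand, by \eqref{int},
\[
\frac1\pi\int_0^\infty f(u^2)\dd u=2-\sqrt2-\frac1\pi\sum_{j\ge1}\frac1j\int_0^\infty e^{-ju^2}\dd u=2-\sqrt2-\frac{\zeta(3/2)}{2\sqrt\pi}.
\]
Comparing the two expressions completes the proof.\qed

\section{Proof of Proposition \ref{Pedge}}

The following lemma shows that the spectrum of $M_0-M_1$ can be computed as if the two operators commuted, with an error of second order in their commutator. Its proof adapts the doubling argument of \citet{golden}.

\begin{Lem}\label{trotter}
Let $P_0,P_1$ be Hermitian matrices with spectral projections $E^0_u,E^1_v$, and let $\nu:=\sum_{u,v}\tr(E^0_uE^1_v)\,\delta_{u-v}$. If $f(x)=\int e^{\ii\theta x}\hat f(\theta)\dd\theta$ is smooth with compact support then
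\[
\Big|\tr f(P_0-P_1)-\int f\dd\nu\Big|\le\big\|[P_0,P_1]\big\|_2^2\int\theta^4|\hat f(\theta)|\dd\theta .
\]
\end{Lem}

\begin{proof}
Fix $\theta$ and put $t_k:=\tr\big((e^{\ii\theta P_0/k}e^{-\ii\theta P_1/k})^k\big)$. Then $t_1=\int e^{\ii\theta x}\nu(\mathrm dx)$ and $t_k\to\tr e^{\ii\theta(P_0-P_1)}$.

Let $S:=e^{\ii\theta P_0/(2k)}$, $T:=e^{-\ii\theta P_1/(2k)}$, $Z:=ST$ and $Z':=TS$. These matrices are unitary, and
\[
t_k=\tr\big((ZZ')^k\big),\qquad t_{2k}=\tr Z^{2k}=\tr Z'^{2k},\qquad
\|Z'-Z\|_2\le\frac{\theta^2}{4k^2}\big\|[P_0,P_1]\big\|_2 .
\]
Consider a product of $2k$ factors, of which $j$ equal $Z'$ and the others equal $Z$. Telescoping twice shows that its trace differs from
\[
\tr Z^{2k}+j\tr\big(Z^{2k-1}(Z'-Z)\big)
\]
by at most $\binom j2\|Z'-Z\|_2^2$. Use this with $j=k$ and $j=2k$ and eliminate the linear term. We get
\[
|t_k-t_{2k}|\le2k^2\|Z'-Z\|_2^2\le\frac{\theta^4}{8k^2}\big\|[P_0,P_1]\big\|_2^2 .
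\]
Now sum over $k=1,2,4,\dots$ and integrate against $\hat f$.
\end{proof}

We apply the lemma to the restrictions of $M_0$ and $M_1$ to $\mathcal K$. By Lemma \ref{edge}, for each fixed smooth $f$ with compact support,
\begin{equation}\label{smooth}
\tr f(C/n)=\int f(x/n)\,\nu(\mathrm dx)+O(1/n).
\end{equation}
The two operators agree on $\mathcal K^\perp$, so for $u\ne v$ the weight $\tr(E_u^0E_v^1)=\|E_u^0E_v^1\|_2^2$ may be computed on all of $L^2$. There they have the eigenbases $(y^j)$ and $(A^ny^j)$, and $|\langle y^{j+d},A^ny^j\rangle|^2=\pi_d$. Listing the nonzero values of $g(j+d)-g(j)$, we find that away from $0$
\[
\nu=\sum_{d\ge1}\pi_d\nu_d,\qquad
\nu_d:=2\sum_{j=1}^{(d\wedge m)-1}\delta_j+(|d-m|+1)\,\delta_{d\wedge m}.
\]
The mass of $\nu_d$ is $d+m-1$ and that of $\nu$ is $n+m-1$. So \eqref{phase} gives $\nu(\{0\})=(m-1)\pi_0$.

On the circle $|y|=1/2$ we have $\max|A|<1$, and $A$ is analytic in a disc of radius greater than $1$. By Cauchy's estimates we can fix $\kappa>0$ so small that
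\begin{equation}\label{tails}
\sum_{d\notin[5\kappa n,\,n/\kappa]}(1+d^2)\pi_d\quad\text{is negligible}.
\end{equation}
We also require $5\kappa n<m<n/\kappa$ and $\kappa<W<1/\kappa$. Let $J:=\lfloor2\kappa n\rfloor$.

The logarithm is singular at $0$, so the small eigenvalues of $C$ must be located separately. The $2J$ vectors $y^j$ and $A^ny^{m-j}$, $1\le j\le J$, lie in $\mathcal K$. They are orthonormal because $2J<m$. We have $M_0y^j=jy^j$ and $M_1A^ny^{m-j}=(m-j)A^ny^{m-j}$. Moreover,
\[
\|M_1y^j\|^2\le m^2\sum_{d<j}\pi_d,\qquad
\|(mI-M_0)A^ny^{m-j}\|^2\le m^2\sum_{d<j}\pi_d ,
\]
and these bounds are negligible. So $C$ differs negligibly in norm from
\[
\mathrm{diag}(1,1,2,2,\dots,J,J)\oplus C',
\]
where $C'$ is the compression of $C$ to the orthogonal complement of the $2J$ vectors. In particular $0\le C'\le mI$.

Take a smooth $\chi\ge0$ that equals $1$ on $[0,\kappa]$ and is supported in $(-2\kappa,2\kappa)$. By \eqref{smooth} and \eqref{tails},
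\[
\tr\chi(C/n)=2\sum_{j=1}^J\chi(j/n)+o(1).
\]
Thus $\tr\chi(C'/n)\to0$, and for large $n$ the matrix $C'$ has no eigenvalue in $[0,\kappa n]$.

Finally, take a smooth $f$ with compact support that agrees with the logarithm on $[\kappa,1/\kappa]$. By what we have just proved, and by \eqref{smooth} and \eqref{tails},
\begin{align*}
\log\det(C/n)&=\tr f(C/n)+2\sum_{j=1}^J\big(\log(j/n)-f(j/n)\big)+o(1)\\
&=\sum_{d\ge1}\pi_d\int\log(x/n)\,\nu_d(\mathrm dx)+o(1).
\end{align*}
As $\nu(\{0\})$ is negligible, the factor $1/n$ may be removed from both sides. Stirling's formula gives
\[
\int\log x\,\nu_d(\mathrm dx)=\Phi(d,m)+\log(2\pi)+O\big(1/(d\wedge m)\big).
\]
The proposition now follows from \eqref{tails} and Lemma \ref{edge}.\qed

\section{Proof of Theorem \ref{main}}

The statement for $\mathcal S$ is Proposition \ref{Pstable}.

Let $(\alpha,\beta,\gamma)\in\mathcal F_0$. The border consists of $X_{(1)},\dots,X_{(N-1)}$, and passing to increments is a unit triangular transformation. Since $Vz=0$ and $\|z\|^2=s+t$, the leading principal minor of $V$ of order $N-1$ equals $h_N\pdet V/(s+t)$. So by \eqref{Y},
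\[
\Delta_{n,m}=\frac{h_1\cdots h_N}{(abc)^{N-1}}\,\frac{\pdet V}{s+t}=\frac{abc}{p^nq^m}\,\frac{\pdet V}{s+t}.
\]
We have $ab=r$ and $\Lambda_n=\Lambda(s/c,t/c)=\Lambda(rn/p,rm/q)$. Propositions \ref{Pcomp} and \ref{Pref} therefore give the second statement.

Let $(\alpha,\beta,\gamma)\in\mathcal E_0$. In view of Proposition \ref{Pedge} we must show that
\begin{equation}\label{last}
\sum_{d\ge1}\pi_d\Phi(d,m)=\frac1{2\pi}\int_{-\pi}^\pi\Phi\big(nW(\theta),m\big)\dd\theta+o(1).
\end{equation}
We use the Fourier method of \citet{gjs} for quantum walks, with an error estimate. By Parseval's identity, \eqref{phase} and Taylor's formula,
\begin{align*}
\sum_d\pi_de^{\ii ud/n}&=\frac1{2\pi}\int_{-\pi}^\pi\exp\Big(\ii n\Big(\Theta\big(\theta+\tfrac u{2n}\big)-\Theta\big(\theta-\tfrac u{2n}\big)\Big)\Big)\dd\theta\\
&=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii uW(\theta)}\dd\theta+O\big(1\wedge|u|^3n^{-2}\big).
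\end{align*}
Let $f(x)$ be $\Phi(x,m/n)$ multiplied by a fixed smooth function that equals $1$ on $[\kappa,1/\kappa]$ and has compact support in $(0,\infty)$. The first two derivatives of $\Phi(x,v)$ in $x$ are $\log x+v/x-1$ and $1/x-v/x^2$ for $x<v$. For $x>v$ they are $\log v$ and $0$. So $f$ is twice continuously differentiable, and $f'''$ has uniformly bounded variation. Hence $|\hat f(u)|\le K(1+|u|)^{-4}$, and
\[
\sum_d\pi_df(d/n)=\frac1{2\pi}\int_{-\pi}^\pi f\big(W(\theta)\big)\dd\theta+O(n^{-2}\log n).
\]
Since $\Phi(nx,m)=(nx+m)\log n+n\Phi(x,m/n)$, this relation, \eqref{phase} and \eqref{tails} prove \eqref{last}.

On $\mathcal E_1\cup\mathcal E_2\cup\mathcal V$ we have $\varphi(x,y)=(1-\alpha x)(1-\beta y)$. The matrix in \eqref{toep} is then the Kronecker product of two tridiagonal matrices of orders $n-1$ and $m-1$, with determinants $\sum_{i<n}\alpha^{2i}$ and $\sum_{j<m}\beta^{2j}$. This gives the last statement.\qed

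\end{document}
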